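\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\title[Stable polynomials and volume polynomials]
{Stable Polynomials Need Not Be Complex Volume Polynomials:
Hodge--Riemann Relations and the Generation of Real Zero Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\vrad}{\operatorname{vrad}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

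\begin{document}

\begin{abstract}
We exhibit a homogeneous stable quartic in four variables that is not a limit of volume
polynomials of nef classes on compact K\"ahler manifolds or complex projective varieties.
Open sets of such stable forms exist whenever the degree and the number of variables are both
at least four; in three variables there are none. The obstruction is an inequality derived from
the Hodge--Riemann relations in bidegree $(2,2)$. It also shows that real zero polynomials of
degree at least four in at least three variables cannot all be approximated by Renegar derivatives
of positive determinants. Among normalized quartics, the proportion that can tends to zero as the
number of variables grows.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The feasible set of a semidefinite programme is bounded by the zero set of a real zero ($RZ$)
polynomial, that is, of a dehomogenized hyperbolic polynomial. Two constructions produce such
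polynomials in quantity: taking the determinant of a positive matrix pencil, and taking Renegar
derivatives. In two affine variables the first construction is enough \cite{HV07,LPR05}.
In more variables it is not, even if one passes to powers \cite{Br11}. This leaves the question:
{\em is there a geometric construction that accounts for all $RZ$ polynomials?}

The survey \cite{Vin12} discusses two proposals. The generalized Lax conjecture concerns the convex
set rather than the polynomial. Recent preprints prove it for strictly hyperbolic polynomials
\cite{KN26} and disprove it in general \cite{OAI26}. The second proposal, due to Gurvits
\cite[Conjecture 3.8]{Vin12}, concerns the polynomial itself: every $RZ$ polynomial should be an
iterated Renegar derivative of the determinant of a positive real symmetric pencil. In this literal
form it can be refuted by combining the sum of squares results of \cite[Section 6]{Kum21} and
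\cite[Example 5.11]{KPV15}. That argument is tied to real symmetric matrices and to a single
direction of differentiation.

Both constructions are instances of a much more flexible one. A determinant is the
self-intersection of a class on a complex torus, and differentiating it amounts to intersecting
with a further class. Replacing the torus by any compact K\"ahler manifold and allowing limits
leads to {\em volume polynomials}; see \cite{Huh26}. These include mixed discriminants and mixed
volumes of convex bodies. The hyperbolic polynomials to compare them with are the {\em stable}
ones, whose hyperbolicity cone contains the open positive orthant. Both classes consist of Lorentzian
polynomials \cite{BH20}, and volume polynomials need not be stable \cite[Example 3.3]{Huh26}. In the
other direction, the stable polynomials given by complex Hermitian determinants are volume polynomials
over every algebraically closed field, and the quaternionic ones are so in positive characteristic
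\cite{HMWX26}.

Our main result is that {\em over $\CC$, stable polynomials need not be volume polynomials}.
An example is
\begin{equation} \label{eq:f}
f=2(x_1+x_2+3x_3+3x_4)\,e_3(x_1,x_2,x_3,x_4)+5x_3^2x_4^2,
\end{equation}
where $e_k$ denotes the $k$th elementary symmetric polynomial. We know of no earlier example.
The difficulty lies in the limits. The V\'amos matroid supports a stable polynomial \cite{WW09} and
is not algebraic \cite{IM75}, which rules out an exact realization by semiample divisors
\cite[Section 5]{Huh26}. But an argument about supports says nothing about nearby polynomials.
Our obstruction excludes an open set. It also refutes Gurvits' conjecture when one allows Hermitian
matrices, a new direction at every differentiation, and limits.

Section \ref{sec:statements} contains the definitions and the statements. In Section \ref{sec:stable}
we check that $f$ is stable. Section \ref{sec:hodge} proves an inequality for four K\"ahler classes,
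and Section \ref{sec:proofs} shows that $f$ violates it and deduces the first two theorems.
Section \ref{sec:many} treats quartics in many variables.

\section{From determinants and Renegar derivatives to volume polynomials}
\label{sec:statements}

\subsection{} \label{subsec:hyp}

A real form $P$ is {\em hyperbolic} with respect to $X^0$ if $P(X^0)>0$ and $t\mapsto P(X-tX^0)$
has only real zeroes for every real $X$. Its {\em cone} is the set of $X$ for which all these zeroes
are positive. We use the following facts from \cite{Ga59}. The cone is open and convex, it is the
connected component of $X^0$ in $\{P\neq0\}$, and $P$ is hyperbolic with respect to each of its points.
For $B$ in the closure of the cone, the directional derivative $\partial_BP$ is either zero or
hyperbolic, with a cone containing that of $P$. By \cite{Nui68}, the set of forms of a given degree
that are hyperbolic with respect to $X^0$ is contained in the closure of its interior.

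A polynomial $p\in\RR[x_1,\ldots,x_d]$ with $p(x^0)>0$ is $RZ_{x^0}$ if its homogenization $P$ is
hyperbolic with respect to $X^0=(1,x^0)$. Its $k$th Renegar derivative is the dehomogenization of
$\partial_{X^0}^kP$. A form is {\em stable} if it is hyperbolic with respect to $\one=(1,\ldots,1)$
and its cone contains the open positive orthant.

\subsection{}

We call a form of degree $m$ in $n$ variables a {\em complex volume polynomial} if it is a limit of forms
\begin{equation} \label{eq:vol}
\int_Y(x_1D_1+\cdots+x_nD_n)^m\,\omega_1\cdots\omega_{N-m},
\end{equation}
where $Y$ is a connected compact K\"ahler manifold of dimension $N\geq m$ and the $D_i$, $\omega_j$
are K\"ahler classes. The manifold and its dimension may vary along the sequence.
Nef classes are limits of K\"ahler classes. Hence, by resolution of singularities, the definition
covers the volume polynomials over $\CC$ of \cite[Definition 3.1]{Huh26}, and with them those of
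convex bodies \cite[Example 3.2]{Huh26}. If $Y$ is a torus, then $H^{1,1}(Y,\RR)$ is the space
$\Herm_N$ of Hermitian matrices, the K\"ahler classes are the positive definite matrices, and the
intersection form is a positive multiple of the mixed discriminant.

\begin{thm} \label{thm:volume}
\begin{itemize}
\item[a.] Every stable form in at most three variables is a complex volume polynomial.
\item[b.] For every $m\geq4$ the form $x_1^{m-4}f$, with $f$ as in \eqref{eq:f}, is stable and is not
a complex volume polynomial.
\item[c.] For all $n\geq4$ and $m\geq4$ there is a nonempty open set of forms of degree $m$ in $n$
variables that are stable and are not complex volume polynomials.
\end{itemize}
\end{thm}

Part a.\ is a direct consequence of \cite{HV07}. It is included to show that the number of variables
in b.\ is the least possible.

\subsection{}

Gurvits' conjecture asks for positivity of the pencil at one point only, so it is not formally covered by
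Theorem \ref{thm:volume}. We relax it as follows. Start with $F_0=\det$ on $\Herm_N$, which is
hyperbolic with respect to $I$, and form
\begin{equation} \label{eq:chain}
F_j=\partial_{B_j}F_{j-1}\neq0,\qquad j=1,\ldots,k,
\end{equation}
where $B_j$ is any point of the closure of the cone of $F_{j-1}$. A {\em determinantal polar} with
respect to $X^0$ is a form $F_k\circ U$, where $U\colon\RR^{d+1}\to\Herm_N$ is linear and $U(X^0)$
lies in the cone of $F_k$. This class is closed under differentiation along any point of the cone,
and (using block diagonal matrices) under products. Gurvits' conjecture concerns the case in which
$U$ is real symmetric and $B_1=\cdots=B_k=U(X^0)=I$.

\begin{thm} \label{thm:gurvits}
Let $d\geq3$, $m\geq4$ and $x^0\in\RR^d$. There is a nonempty open set of $RZ_{x^0}$ polynomials of
degree $m$ in $d$ variables whose homogenizations are not limits of determinantal polars with respect
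to $(1,x^0)$.
\end{thm}

For quartics in many variables this is the typical situation. Let $\cR_d$ be the set of $RZ_0$ polynomials
\begin{equation} \label{eq:normal}
1-6|x|^2+c(x)+g(x),\qquad x\in\RR^d,
\end{equation}
where $c$ and $g$ are forms of degrees $3$ and $4$. Any hyperbolic quartic in $d+1$ variables whose closed
cone contains no line becomes the homogenization of such a polynomial after a linear change of coordinates.
Let $\cG_d\subseteq\cR_d$ consist of the polynomials whose homogenizations in degree $4$ are limits of
determinantal polars with respect to $(1,0)$. We use Lebesgue measure on the coefficients of $c$ and $g$.

\begin{thm} \label{thm:many}
There is an absolute constant $C$ such that
$$
\frac{\vol\cG_d}{\vol\cR_d}\leq\left(\frac{C}{\sqrt d}\right)^{\binom{d+3}{4}}.
$$
\end{thm}

Theorems \ref{thm:gurvits} and \ref{thm:many} use a theorem from the recent preprint \cite{Li26}, stated in
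Section \ref{subsec:data}. It is not needed if one restricts to polars in which the $B_j$ and
$U(X^0)$ are positive definite, and it plays no role in Theorem \ref{thm:volume}.

\section{A family of stable quartics}
\label{sec:stable}

\begin{prop} \label{prop:stable}
If $0<\theta<2$ and $0\leq\kappa\leq1-\theta/2$, then the form
$$
f_{\theta,\kappa}=(\theta x_1+\theta x_2+x_3+x_4)\,e_3(x_1,x_2,x_3,x_4)+\kappa x_3^2x_4^2
$$
is stable. In particular $f=6f_{1/3,5/6}$ is stable.
\end{prop}

The member $4f_{1,1/4}$ is the well known specialization of the V\'amos polynomial to four variables;
see \cite{AB18} for other generalizations of it.

\begin{proof}
Write $x_1=a+b$, $x_2=a-b$, $\sigma=x_3+x_4$, $\pi=x_3x_4$, and put
$$
\ell=2\theta a+\sigma,\qquad Q=a\sigma+\pi.
$$
Then $f_{\theta,\kappa}=\ell\,\bigl((a^2-b^2)\sigma+2a\pi\bigr)+\kappa\pi^2$.
Consider a line $x+t\one$ with $b\neq0$ and $x_3\neq x_4$. Both conditions hold along the whole line,
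so $\pi<\sigma^2/4$ on it.

At the zero $t_0$ of $\ell$ we have $f_{\theta,\kappa}=\kappa\pi^2\geq0$ and
$Q=\pi-\sigma^2/(2\theta)<0$. Since $Q(\one)>0$, the form $Q$ vanishes at two points
$t_-<t_0<t_+$. At these points $\pi=-a\sigma$, so
$$
\ell\sigma=\sigma^2-2\theta\pi>(1-\theta/2)\sigma^2\geq\kappa\sigma^2,\qquad
f_{\theta,\kappa}=-\ell\sigma\,(a^2+b^2)+\kappa\sigma^2a^2<0.
$$
The restriction of $f_{\theta,\kappa}$ to the line is a quartic with positive leading coefficient.
It therefore has a zero below $t_-$, a zero above $t_+$, and two zeroes, counted with multiplicity,
in between. The lines considered are dense, so $f_{\theta,\kappa}$ is hyperbolic with respect to $\one$.
It is positive on the open orthant, which consequently lies in its cone.
\end{proof}

\section{Hodge--Riemann relations and an inequality for four classes}
\label{sec:hodge}

\subsection{} \label{subsec:data}

Let $F$ be a quartic form on a finite-dimensional real vector space $V$. We write the associated
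symmetric $4$-linear form as a product, so that $v^4=F(v)$, and extend it linearly to $\Sym^4V$.
Let $K\subseteq V$ be a nonempty open convex cone. We call $(V,F,K)$ a {\em Hodge datum} if the following hold.
\begin{itemize}
\item[(H0)] $D_1D_2D_3D_4>0$ for all $D_1,\ldots,D_4\in K$.
\item[(H1)] $(D_1D_2Sv)^2\geq(D_1D_2S^2)(D_1D_2v^2)$ for all $D_1,D_2,S\in K$ and $v\in V$.
\item[(H2)] For all $L\in K$ and $\alpha\in\Sym^2V$ there is $\beta\in V$ such that
$$
(\alpha-L\beta)Lv=0\ \text{ for all }v\in V,\qquad(\alpha-L\beta)^2\geq0.
$$
\end{itemize}

\begin{prop} \label{prop:data}
The following are Hodge data.
\begin{itemize}
\item[a.] $V=H^{1,1}(Y,\RR)$, $F(v)=\int_Yv^4\omega_1\cdots\omega_{N-4}$, and $K$ the K\"ahler cone,
where $Y$ and the $\omega_j$ are as in \eqref{eq:vol}.
\item[b.] $V=\Herm_N$, $F=F_{N-4}$ as in \eqref{eq:chain}, and $K$ the cone of $F$.
\end{itemize}
\end{prop}

\begin{proof}
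a. Condition (H0) is clear. We use the mixed hard Lefschetz theorem and Hodge--Riemann relations,
due to Timorin \cite{Tim98} for tori and to Dinh and Nguy\^en \cite{DN06} in general; see also
\cite[Theorems 1.3 and 1.4]{Cat08}. They assert the following for a product $\Omega$ of $N-2j$ K\"ahler
classes and a K\"ahler class $L$. Multiplication by $\Omega$ is an isomorphism
$H^{j,j}\to H^{N-j,N-j}$, and $(-1)^j\int_Y\gamma^2\Omega\geq0$ for every real $\gamma\in H^{j,j}$ with
$\gamma L\Omega=0$. The sign condition for $j=1$ gives (H1). The isomorphism for $j=1$ gives a real
$\beta$ with $(\alpha-L\beta)L\omega_1\cdots\omega_{N-4}=0$, and the sign condition for $j=2$ then
gives (H2).

b. For $D_1,D_2\in K$ the quadratic form $v\mapsto D_1D_2v^2$ is hyperbolic with respect to every point
of $K$. This gives (H0) and (H1).

Next we show that (H2) for one $L\in K$ implies (H2) for all. Normalize $L^4=1$ and write
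$F(tL+v)=\prod_{i=1}^4(t+t_i)$. Then
\begin{equation} \label{eq:norm}
\|v\|^2:=\sum_it_i^2=16(L^3v)^2-12L^2v^2.
\end{equation}
The set where $\|v\|=0$ is the lineality space of $F$. It does not depend on $L$, and $F$ descends to
the quotient by it \cite{Ga59}, so we may assume that it is zero. Then the form $L^2v^2$ is
nondegenerate, with $\dim V-1$ negative squares. Hence $\Sym^2V=LV\oplus(LV)^\perp$ with respect to the
form $\alpha\mapsto\alpha^2$. Condition (H2) for $L$ says that this form is nonnegative on $(LV)^\perp$,
i.e., that it has exactly $\dim V-1$ negative squares on $\Sym^2V$. This does not involve $L$.

It remains to check (H2) for $L=I$. If the $B_j$ are positive definite, this is part a.\ for a torus.
In general, let $\Theta$ be the product of the constant $(1,1)$-forms on $\CC^N$ given by the $B_j$.
Li \cite{Li26} proves that, for directions chosen as in \eqref{eq:chain}, the quotient
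$\Lambda^{*,*}/\operatorname{Ann}(\Theta)$ of the algebra of constant forms satisfies the hard
Lefschetz theorem and the Hodge--Riemann relations with respect to every point of the cone of $F$.
Now (H2) follows as in part a.
\end{proof}

\subsection{}

Let $\cW$ be the closure of the set of quartics $F(x_1D_1+\cdots+x_4D_4)$, where $(V,F,K)$ is a
Hodge datum and $D_1,\ldots,D_4\in K$. It is invariant under positive rescaling of the variables, and so
under multiplication by positive constants.

\begin{thm} \label{thm:ineq}
Let $\lambda_1,\lambda_2,\mu,\kappa>0$ and $\lambda_3=\lambda_4=1$. If
\begin{equation} \label{eq:g}
g=\sum_{i=1}^4\lambda_ix_i^2\,e_2(x_j\colon j\neq i)+\mu\,x_1x_2x_3x_4+\kappa\,x_3^2x_4^2
\end{equation}
belongs to $\cW$, then
\begin{equation} \label{eq:ineq}
\kappa\leq\frac12+\frac1{\lambda_1+\lambda_2+\mu}.
\end{equation}
\end{thm}

The support of $g$ describes four lines in space, any two of which meet except the last two.
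In a projective space such lines would have a common point, and Ingleton and Main \cite{IM75}
construct that point for algebraic matroids. We use (H2) to produce a class $\beta$ that substitutes
for it. This class need not lie in the span of the $D_i$, and we know none of its intersection numbers in advance.
The proof bounds them by (H1) and then eliminates them. The rearrangement in Step 1 is in the spirit of the
Bochner method for mixed volumes \cite{SvH19}.

\begin{proof}
Choose a sequence of Hodge data and of classes $D_i\in K$ with $\frac1{24}(\sum_ix_iD_i)^4\to g$.
We suppress the index. All limits are taken along this sequence, and all constants depend only on $g$.
For distinct $i,j,k$,
\begin{equation} \label{eq:numbers}
D_i^2D_jD_k\to2\lambda_i,\qquad D_1D_2D_3D_4\to\mu,\qquad D_3^2D_4^2\to4\kappa,
\end{equation}
and every other quartic monomial in the $D_i$ tends to $0$. Choose $T\geq1$ tending to infinity so slowly
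that all these monomials differ from their limits by $O(T^{-4})$. Put
$$
(s_1,s_2,s_3,s_4)=(T,T,1,1),\quad L=\sum_is_iD_i,\quad u_i=\frac{D_i}{2\lambda_i},\quad
\alpha=\sum_is_iD_iu_i.
$$
Let $\beta$ be given by (H2), and set
$$
q_i=\beta-u_i,\qquad E_i=-D_iLq_i^2.
$$
Thus $\alpha-L\beta=-\sum_is_iD_iq_i$.

\smallskip
{\em Step 1: an upper bound for $E_3+E_4$.}
By \eqref{eq:numbers}, all the numbers $D_iD_j(u_i-u_j)D_k$ with $i<j$ are $O(T^{-4})$, with the two exceptions
\begin{align*}
D_3D_4(u_3-u_4)D_3&=-2\kappa+O(T^{-4}),\\
D_3D_4(u_3-u_4)D_4&=2\kappa+O(T^{-4}).
\end{align*}
Since $s_3=s_4$, we get $D_iD_j(u_i-u_j)L=O(T^{-3})$ for all $i,j$. We also get
\begin{equation} \label{eq:defect}
\sum_{i<j}s_is_jD_iD_j(u_i-u_j)^2=-2\kappa+O(T^{-2}).
\end{equation}
The orthogonality in (H2), with $v=D_k$, reads
$$
0=\sum_is_iD_iq_iLD_k=D_kL^2q_k+\sum_is_iD_iD_k(u_k-u_i)L.
$$
Therefore
\begin{equation} \label{eq:orth}
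D_kL^2q_k=O(T^{-2}),\qquad k=1,\ldots,4.
\end{equation}
By (H0) we have $D_kL^3\geq D_k(D_1+\cdots+D_4)^3$, which has a positive limit. So (H1) gives
$$
E_k\geq-\frac{(D_kL^2q_k)^2}{D_kL^3}\geq-CT^{-4}.
$$
Now use $2q_iq_j=q_i^2+q_j^2-(u_i-u_j)^2$ in the inequality of (H2):
$$
0\leq\sum_{i,j}s_is_jD_iD_jq_iq_j=-\sum_is_iE_i-\sum_{i<j}s_is_jD_iD_j(u_i-u_j)^2.
$$
With \eqref{eq:defect} and the lower bounds on the $E_k$, this shows that $E_3$ and $E_4$ are bounded and that
\begin{equation} \label{eq:energy}
E_3+E_4\leq2\kappa+o(1).
\end{equation}

\smallskip
{\em Step 2: passing to positive semidefinite forms.}
Put $S=D_1+D_2$ and $M=\lambda_1+\lambda_2+\mu$, so that $L=TS+D_3+D_4$.
For $k\in\{3,4\}$ and $G\in\{S,D_3,D_4\}$ define
$$
\langle v,w\rangle_{k,G}=\frac{(D_kGSv)(D_kGSw)}{D_kGS^2}-D_kGvw.
$$
This form is positive semidefinite by (H1); let $|\cdot|_{k,G}$ be its seminorm. The denominators have
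positive limits:
\begin{equation} \label{eq:denoms}
D_kS^3\to6(\lambda_1+\lambda_2),\qquad D_k^2S^2\to4,\qquad D_3D_4S^2\to2M.
\end{equation}
Fix $k\in\{3,4\}$ and write
$$
y_G=D_kGSq_k,\qquad\rho^2=T|q_k|_{k,S}^2+|q_k|_{k,D_3}^2+|q_k|_{k,D_4}^2,\quad\rho\geq0.
$$
The numbers $|D_j|_{k,G}$ are bounded, so the Cauchy--Schwarz inequality gives
\begin{equation} \label{eq:cs}
|D_kGD_jq_k|\leq C\bigl(|y_G|+|q_k|_{k,G}\bigr),\qquad j=3,4.
\end{equation}
For $G=S$ the left-hand side is $|y_{D_j}|$, whence $|y_{D_j}|\leq C(|y_S|+T^{-1/2}\rho)$.
Expanding $L^2$ in \eqref{eq:orth} gives
$$
T^2y_S+2T(y_{D_3}+y_{D_4})+\sum_{i,j\in\{3,4\}}D_kD_iD_jq_k=O(T^{-2}).
$$
By \eqref{eq:cs} it follows that $T^2|y_S|\leq C(T|y_S|+T^{1/2}\rho+1)$. For large $T$ we conclude that
$$
|y_S|\leq CT^{-3/2}(\rho+1),\qquad|y_{D_j}|\leq CT^{-1/2}(\rho+1).
$$
Consequently
$$
E_k=\rho^2-\frac{Ty_S^2}{D_kS^3}-\sum_{j=3,4}\frac{y_{D_j}^2}{D_kD_jS^2}
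=\rho^2+O\left(\frac{\rho^2+1}{T}\right).
$$
Since $E_k$ is bounded, so is $\rho$. Hence $E_k=\rho^2+o(1)$ and $y_{D_j}\to0$.

For $j,k\in\{3,4\}$ abbreviate the subscript $(k,D_j)$ to $kj$; the forms with subscripts $34$ and $43$
coincide. We have shown that
\begin{equation} \label{eq:perp}
D_kD_jSq_k\to0,\qquad j,k\in\{3,4\},
\end{equation}
and, by \eqref{eq:energy}, that
\begin{equation} \label{eq:four}
|q_3|_{33}^2+|q_3|_{34}^2+|q_4|_{34}^2+|q_4|_{44}^2\leq2\kappa+o(1).
\end{equation}

\smallskip
{\em Step 3: eliminating $\beta$.}
Consider
$$
\Sigma=-\langle q_3,D_4\rangle_{33}+\langle q_3,D_4\rangle_{34}
+\langle q_4,D_3\rangle_{34}-\langle q_4,D_3\rangle_{44}.
$$
By \eqref{eq:perp} and the identity $q_3-q_4=(D_4-D_3)/2$,
\begin{align*}
\Sigma&=D_3^2D_4q_3-D_3D_4^2q_3-D_3^2D_4q_4+D_3D_4^2q_4+o(1)\\
&=-\tfrac12D_3D_4(D_3-D_4)^2+o(1)\longrightarrow4\kappa.
\end{align*}
Since $D_3^2D_4S\to4$ and $D_3D_4^2S\to4$, we find from \eqref{eq:numbers} and \eqref{eq:denoms} that
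$$
|D_4|_{33}^2,\ |D_3|_{44}^2\longrightarrow4-4\kappa,\qquad
|D_4|_{34}^2,\ |D_3|_{34}^2\longrightarrow\frac8M.
$$
Applying the Cauchy--Schwarz inequality to $\Sigma$ and using \eqref{eq:four}, we obtain in the limit
$$
16\kappa^2\leq2\kappa\left(8-8\kappa+\frac{16}M\right).
$$
As $\kappa>0$, this is \eqref{eq:ineq}.
\end{proof}

\section{Polynomials that are neither volumes nor limits of determinantal polars}
\label{sec:proofs}

\subsection{}

Both theorems reduce to the following consequence of Theorem \ref{thm:ineq}.

\begin{cor} \label{cor:notW}
For every $k\geq0$ the quartic $(\partial/\partial x_1)^k(x_1^kf)$ is not in $\cW$.
\end{cor}

\begin{proof}
Divide this quartic by $6\cdot k!$ and replace $x_1$ by $x_1/(k+1)$. The result is obtained from $f/6$ by
multiplying the terms containing $x_1^2$ by $(k+2)/(2k+2)$ and leaving the others unchanged.
It has the form \eqref{eq:g} with
$$
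\lambda_1=\frac{k+2}{6(k+1)},\qquad\lambda_2=\frac13,\qquad\mu=\frac83,\qquad\kappa=\frac56.
$$
Since $\lambda_1+\lambda_2+\mu>3$, the right-hand side of \eqref{eq:ineq} is less than $5/6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:volume}]
a. By \cite{HV07,LPR05} the form equals $\det(\sum_ix_iA_i)$ with $A_i$ real symmetric and
$\sum_iA_i>0$. Stability forces $A_i\geq0$. The $A_i$ are therefore nef classes on a torus.

b. The form $P=x_1^{m-4}f$ is stable by Proposition \ref{prop:stable}. Applying
$(\partial/\partial x_1)^{m-4}$ to \eqref{eq:vol} gives a positive multiple of
$$
\int_Y(x_1D_1+\cdots+x_4D_4)^4D_1^{m-4}\omega_1\cdots\omega_{N-m},
$$
which lies in $\cW$ by Proposition \ref{prop:data}. As $\cW$ is closed, Corollary \ref{cor:notW} shows
that $P$ is not a complex volume polynomial.

c. Regard $P$ as a form in $n$ variables. It is still not a complex volume polynomial, because
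setting variables to zero preserves that class. The class is closed, so for small $\varepsilon>0$ it
misses a neighbourhood of
$$
P_\varepsilon(x)=P\bigl(x+\varepsilon(x_1+\cdots+x_n)\one\bigr).
$$
The cone of $P_\varepsilon$ contains the coordinate vectors. Hence every nearby form that is hyperbolic with
respect to $\one$ is stable. By \cite{Nui68}, these forms contain a nonempty open set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gurvits}]
Let $P=x_1^{m-4}f$ and $X^0=(1,0,0,0)+\eta\one$. By Corollary \ref{cor:notW} we can fix $\eta>0$ so small
that $Q=\partial_{X^0}^{m-4}P$ is not in $\cW$. The cone of $Q$ contains the open orthant.

Suppose that $P$ is a limit of determinantal polars with respect to $X^0$. Then so is $Q$. By
Proposition \ref{prop:data}, $Q=\lim F^{(\nu)}\circ U_\nu$ for Hodge data $(V_\nu,F^{(\nu)},K_\nu)$
in which $K_\nu$ is the cone of $F^{(\nu)}$ and $U_\nu(X^0)\in K_\nu$. If $X$ lies in the open orthant,
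then the zeroes of $Q(X-tX^0)$ are positive, so by continuity $U_\nu(X)\in K_\nu$ for large $\nu$.
Apply this to the four coordinate vectors, each translated by $\varepsilon\one$. It gives
$Q(x+\varepsilon(x_1+\cdots+x_4)\one)\in\cW$ for every $\varepsilon>0$, hence $Q\in\cW$, a contradiction.

For $d>3$, regard $P$ as a form on $\RR^{d+1}$ and extend $X^0$ by zeroes. Restriction to $\RR^4$ shows that
$P$ is still not a limit of determinantal polars. A linear change of coordinates moves $X^0$ to $(1,x^0)$.
By \cite{Nui68} there is a nonempty open set of hyperbolic forms near $P$, none of which is such a limit.
We discard those divisible by the homogenizing variable and dehomogenize the rest.
\end{proof}

\subsection{}

There is also a multiaffine example. Replace $x_i^2$ by $y_iz_i$ and $x_i$ by $(y_i+z_i)/2$ in the
monomials of $f$. This polarization preserves stability \cite{BBL09}. The support of the new polynomial is the set of
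bases of the V\'amos matroid, and putting $y_i=z_i=x_i$ recovers $f$. Thus
{\em there is a strongly Rayleigh measure on the bases of the V\'amos matroid whose generating
polynomial is not a complex volume polynomial}.

Three questions remain open here.
\begin{enumerate}
\item Is every stable cubic a complex volume polynomial? For quadratic forms the answer is yes
\cite[Section 3]{Huh26}.
\item Is $f_{\theta,\kappa}$ a complex volume polynomial for some $\theta,\kappa>0$? The specialized V\'amos
polynomial satisfies \eqref{eq:ineq}, so Theorem \ref{thm:ineq} does not decide that case.
\item Is $f$ a volume polynomial in positive characteristic? There the inequality in (H2) is an instance
of the standard conjecture of Hodge type.
\end{enumerate}

\section{$RZ$ quartics in many variables}
\label{sec:many}

\subsection{}

In this section $C$ denotes absolute constants. We identify a quartic form $g$ on $\RR^d$ with a symmetric
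tensor, and give the space of quartics the Euclidean norm $|g|$ of $(\RR^d)^{\otimes4}$. The same tensor,
read as a symmetric $d^2\times d^2$ matrix, is denoted by $\hat g$. Its trace norm is $\|\hat g\|_1$.

\begin{prop} \label{prop:trace}
If the polynomial \eqref{eq:normal} lies in $\cG_d$, then $\|\hat g\|_1\leq Cd^2$.
\end{prop}

\begin{proof}
Let $F\circ U$ be a determinantal polar close to $t^4-6|x|^2t^2+c(x)t+g(x)$. Put $L=U(1,0)$, rescale so
that $L^4=1$, and let $\|\cdot\|$ be the seminorm \eqref{eq:norm}. Since $|F(v)|\leq\|v\|^4$, polarization
gives $|v_1v_2v_3v_4|\leq C\prod_i\|v_i\|$.

Choose a solution $\beta(\alpha)$ of the linear equations in (H2) that is linear in $\alpha$. The
number $(\alpha-L\beta)^2$ is the same for all solutions, so
$$
\alpha^2=(\alpha-L\beta(\alpha))^2+L^2\beta(\alpha)^2\geq-\tfrac1{12}\|\beta(\alpha)\|^2.
$$
For $\alpha=v^2$ and $\beta=\beta(\alpha)$, the equations and \eqref{eq:norm} give
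$$
\|\beta\|^2=16(v^2L^2)^2-12v^2L\beta\leq C\|v\|^4+C\|v\|^2\|\beta\|,
$$
and so $\|\beta\|\leq C\|v\|^2$. Thus $\alpha^2=\Phi_+(\alpha)-\Phi_-(\alpha)$, where
$\Phi_-(\alpha)=\|\beta(\alpha)\|^2/12$, both quadratic forms $\Phi_\pm$ are positive semidefinite, and
$\Phi_\pm(v^2)\leq C\|v\|^4$.

Pull these forms back by $x\mapsto U(0,x)$ to the symmetric tensors in $\RR^d\otimes\RR^d$. Along the
approximation, the quadratic form $\|U(0,x)\|^2$ tends to $12|x|^2$. So eventually
$\Phi_\pm(x\otimes x)\leq C|x|^4$. For a standard Gaussian vector $\xi\in\RR^d$,
$$
2\tr\Phi_\pm\leq2\tr\Phi_\pm+\Phi_\pm(I)=\EE\,\Phi_\pm(\xi\otimes\xi)\leq Cd(d+2).
$$
The matrix of the quartic $F(U(0,x))$ therefore has trace norm at most $Cd^2$, and it tends to $\hat g$.
\end{proof}

\subsection{}

We now compare volumes, following the method that Blekherman \cite{Ble06} used for sums of squares.
The volume radius $\vrad A$ of a convex body $A$ is the radius of the Euclidean ball of the same volume.
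The Gaussian estimates below can be found in \cite[Chapter 7]{Ver18}.

\begin{proof}[Proof of Theorem \ref{thm:many}]
The space of quartics has dimension $r=\binom{d+3}4$. A standard Gaussian element $\Gamma$ of it is the
symmetrization of a tensor with independent standard Gaussian entries. Hence $\hat\Gamma$ is an average of
$24$ standard Gaussian matrices of size $d^2$, and $\EE\|\hat\Gamma\|_{\rm op}\leq2d$.
Let $A=\{g\colon\|\hat g\|_1\leq Cd^2\}$ be the body given by Proposition \ref{prop:trace}. Urysohn's
inequality, which bounds the volume radius by half the mean width, yields
\begin{equation} \label{eq:upper}
\vrad A\leq\frac{\EE\sup_{g\in A}\langle\Gamma,g\rangle}{\EE|\Gamma|}\leq\frac{Cd^3}{\EE|\Gamma|}.
\end{equation}

Let $\|\cdot\|_\infty$ be the supremum norm on the unit sphere of $\RR^d$, and let $A_3$ and $A_4$ be its
unit balls among cubic and quartic forms. For unit vectors $x,y$,
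$$
\EE(\Gamma(x)-\Gamma(y))^2=2-2\langle x,y\rangle^4\leq4|x-y|^2.
$$
The Sudakov--Fernique inequality gives $\EE\sup_{|x|=1}\Gamma(x)\leq2\sqrt d$, and so
$\EE\|\Gamma\|_\infty\leq4\sqrt d+1$. By polar coordinates and Jensen's inequality,
\begin{equation} \label{eq:lower}
\vrad A_4=\left(\EE\left(\frac{\|\Gamma\|_\infty}{|\Gamma|}\right)^{-r}\right)^{1/r}
\geq\frac{\EE|\Gamma|}{\EE\|\Gamma\|_\infty}\geq\frac{\EE|\Gamma|}{5\sqrt d}.
\end{equation}
Since $(\EE|\Gamma|)^2\geq r/2\geq d^4/48$, the bounds \eqref{eq:upper} and \eqref{eq:lower} give
$\vol A/\vol A_4\leq(C/\sqrt d)^r$.

The pairs $(a,b)$ for which $t^4-6t^2+at+b$ has only real zeroes form a bounded set containing a
neighbourhood of $(0,3)$. Hence, for an absolute $\delta>0$ and in the coordinates $(c,g)$,
$$
\cG_d\subseteq CA_3\times A,\qquad\delta A_3\times(3|x|^4+\delta A_4)\subseteq\cR_d.
$$
The space of cubics has dimension at most $r$, and the theorem follows.
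\end{proof}

\end{document}
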